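# The Biased Gradient in Neural Actor-Critic Methods: Selection of Viscosity Solutions of Hamilton–Jacobi–Bellman PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the neural actor-critic method of Cohen, Hebner, Jiang and Sirignano can distinguish the viscosity solution of a degenerate Hamilton–Jacobi–Bellman (HJB) equation from its other almost-everywhere solutions. The critic loss cannot, since it vanishes on all of them. We prove that the infinite-width training dynamics can. The setting is a drift controlled along one vector field, in any dimension, with uncontrolled and possibly degenerate noise, and a neural tangent kernel that is elliptic of finite order. Every non-viscosity solution has a neighborhood in which no trajectory with small loss and an accurate actor can remain. For quadratic control costs, the actor is accurate enough once the ratio of learning rates grows at an explicit polynomial rate. This gives a verification theorem for nonsmooth limits of training, without artificial viscosity, a monotone scheme, or monotonicity of the PDE operator. The mechanism is an entropy inequality created by the biased gradient. In an exactly solvable problem, the biased gradient converges to the nonsmooth value function, while the true gradient of the same loss converges to a wrong solution from arbitrarily small initial data.

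## 1 Introduction

### 1.1 Stochastic optimal control with degenerate noise

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain. Consider the state equation $dx_s=b(x_s,u_s)\,ds+\Phi(x_s)\,dW_s$ with actions in a set $A$, running cost $c$, exit cost $g$ and discount rate $\gamma\ge0$. Put
$$H(a,Q)=b(x,a)\cdot\nabla Q+\tfrac12\operatorname{Tr}(\Phi\Phi^\intercal D^2Q)+c(x,a),\qquad \mathcal L^aQ=H(a,Q)-\gamma Q .$$
The HJB equation for the value function $V$ is
$$F(Q):=\inf_{a\in A}\mathcal L^aQ=0\ \text{ in }\Omega,\qquad Q=g\ \text{ on }\partial\Omega. \tag{1.1}$$

Cohen, Hebner, Jiang and Sirignano [1] solve (1.1) with two shallow networks, an actor $U$ and a critic $Q$. The critic is a network multiplied by a function $\eta$, which is positive in $\Omega$ and zero on $\partial\Omega$, plus an extension $\bar g$ of $g$. It is trained with the biased Q-PDE gradient of [2], in which the residual is not differentiated. They show that, as the widths tend to infinity, training is described by
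$$\frac{dQ_t}{dt}=\omega_t\,\mathcal B\mathcal L^{U_t}Q_t,\qquad \frac{dU_t}{dt}=-\alpha_t\,\mathcal A\,\partial_aH(U_t,Q_t),\qquad (Q_0,U_0)=(\bar g,0). \tag{1.2}$$
Here $\alpha,\omega\ge0$ are continuous learning rates and $\mathcal Bf=\eta\mathcal A(\eta f)$. The operator $\mathcal Af=\int\Theta(\cdot,y)f(y)\,d\mu(y)$ is built from the sampling measure $\mu$ and the neural tangent kernel
$$\Theta(x,y)=\mathbb E\big[\sigma(\mathsf w\cdot x+\mathsf b)\sigma(\mathsf w\cdot y+\mathsf b)+\mathsf s^2(1+x\cdot y)\,\sigma'(\mathsf w\cdot x+\mathsf b)\sigma'(\mathsf w\cdot y+\mathsf b)\big], \tag{1.3}$$
where $\mathsf s^2>0$ is the variance of the outer weights.

### 1.2 The challenge of spurious solutions

The verification theorem of [1, Theorem 3.13] identifies a $C^2$ fixed point of (1.2) with $V$. When $\Phi\Phi^\intercal$ is singular, $V$ often has kinks, and that theorem then leaves no smooth limit to converge to. Among functions with kinks, the equation loses uniqueness.

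Let $Z_j=\Phi_{\cdot j}\cdot\nabla$. The second-order part of $F$ is $\frac12\sum_jZ_j^2$ up to a first-order operator, which gives meaning to the following definition.

**Definition 1.1.** An *almost-everywhere solution* is a function $\tilde Q$ such that $\tilde Q$ and all $Z_j\tilde Q$ are locally Lipschitz and $F(\tilde Q)=0$ a.e. It is a *viscosity solution* [3] if, for every smooth $\varphi$ and every $x_0\in\Omega$ with $\varphi(x_0)=\tilde Q(x_0)$,

- $F(\varphi)(x_0)\ge0$ when $\tilde Q-\varphi$ has a strict local maximum at $x_0$;
- $F(\varphi)(x_0)\le0$ when $\tilde Q-\varphi$ has a strict local minimum at $x_0$.

Otherwise we call it *spurious*.

For example, take $F(Q)=\frac12(1-Q_x^2)$ on $(-1,1)$ with $g=0$. Every sawtooth with slopes $\pm1$ and these boundary values is an almost-everywhere solution, but only $1-|x|$ is the value function. Each sawtooth, paired with the feedback that minimizes its Hamiltonian, has zero critic loss and makes the right side of (1.2) vanish. Can training nevertheless tell them apart?

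### 1.3 Features of this paper

We show that it can, provided the control moves the drift along a single vector field. For scalar actions, this structure is already forced by the convexity-like assumption of [1] (Proposition 3.2). Our results are as follows.

- **Spurious solutions repel the flow.** Theorem 3.6 bounds the time a trajectory can stay near one while its loss and actor error are small. It holds in every dimension and for all learning rates, and it assumes no convergence.
- **Nonsmooth limits are viscosity solutions.** Theorem 3.7 proves this for an exact actor and, with quadratic costs, for the neural actor in (1.2). For sufficiently smooth kernels in our class, it covers the learning rate schedule used in [1, Section 4.2].
- **The bias is responsible.** In Section 4 the biased gradient converges to a value function with a kink. For the same problem and kernel, the true gradient can converge to a spurious solution.

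We do not prove that training converges in general. Convergence is established only in Section 4, for an exact actor and a model kernel. With several control directions we obtain only the partial result of Corollary 3.9. Controlled volatility is not covered, nor are $C^\infty$ kernels such as that of $\tanh$ with Gaussian weights.

### 1.4 The biased gradient as an entropy condition

The idea is visible on the line with $\mathcal B=(1-\partial_x^2)^{-1}$ and $\partial_tQ=\mathcal Br$, where $r=\frac12(1-Q_x^2)$. Then $u=Q_x$ solves the Benjamin–Bona–Mahony (BBM) equation $u_t-u_{txx}+uu_x=0$. For a cutoff $\psi\ge0$,
$$\frac{d}{dt}\,\frac12\int\psi\,(u^2+u_x^2)=\frac13\int\psi'u^3-\int\psi'u\,\partial_x^2\mathcal Br .$$
The last term is small when the loss is small. If $u$ is close to $\operatorname{sgn}x$, which corresponds to a forbidden kink, the other term is close to $-\frac23\psi(0)$. A nonnegative energy cannot decrease at this rate forever. At an admissible kink the sign is reversed, and the energy is free to grow.

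## 2 Review of Viscosity Selection for Neural HJB Solvers

### 2.1 Residual minimization

Munos [4] showed that gradient descent on the HJB residual can reach the wrong generalized solution. Esteve-Yagüe, Tsai and Osher [5] analyze this and related failures of least squares. Jimenez et al. [6] find spurious solutions in all thirty runs of a Fourier-feature network on a pursuit-evasion problem. They avoid them empirically by giving the network geometric information about the solution.

### 2.2 Modified losses

The usual remedy is to change the loss. One can add vanishing viscosity [7], use the residual of a monotone scheme [8, 9, 10], or penalize violations of the viscosity inequalities [11]. We know of no earlier theorem in which a general-purpose wide network, trained on the unmodified pointwise residual, is shown to reject spurious solutions. The convergence theorem in [2] assumes a strongly monotone operator on $H^2$, and so does not address kinks.

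### 2.3 Single entropies and expansion shocks

For a convex conservation law in one space dimension, one entropy inequality suffices to select the admissible solution. This is due to Panov [12] and De Lellis, Otto and Westdickenberg [13]; Cao and Chen [14] treat general convex fluxes. Lemma 5.4 is a version for several dimensions, variable coefficients and degenerate diffusion. Its use of sublevel sets of $\tilde Q-\varphi$ and its convexity inequality follow [13].

El, Hoefer and Shearer [15] found, by asymptotics and simulation, that smoothed expansion shocks of the BBM equation decay. This is the closest precursor of our mechanism. The self-similar reduction in Section 4 appears in [16]. Proving instability with a function that is monotone near the equilibrium is Chetaev's classical method.

## 3 The Limit Flow and its Analysis

We take $\eta$, $\bar g$ and the density of $\mu$ in $C^\infty(\overline\Omega)$, with the density positive on $\overline\Omega$.

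### 3.1 The control problem and the kernel

**Assumption 3.1 (One control direction).** We have $b(x,a)=b_0(x)+\beta(x,a)b_1(x)$ with $\beta$ scalar and $b_0,b_1,\Phi\in C^\infty(\overline\Omega)$. The function $h(x,u)=\sup_{a}\{-\beta(x,a)u-c(x,a)\}$ satisfies
$$|h(x,u)|\le C(1+u^2),\qquad |h(x,u)-h(y,u)|\le C(1+u^2)|x-y|. \tag{3.1}$$

The bounds hold if $\beta$ and $c$ are bounded and Lipschitz in $x$, uniformly in $a$. No convexity in $a$ is needed. They also hold if $\beta=a$ and $c=c_0(x)+a^2/2$ with $c_0$ Lipschitz.

Write $X=b_1\cdot\nabla$. Then $h$ is convex in $u$, and for a smooth vector field $Y$,
$$F(Q)=YQ+\tfrac12\sum_jZ_j^2Q-h(x,XQ)-\gamma Q. \tag{3.2}$$

The analysis in [1] is written for $A=\mathbb R$. Its verification theorem uses the hypothesis of the next proposition [1, Assumption 3.11].

**Proposition 3.2.** *Let $A=\mathbb R$ and let $b,c$ be $C^1$ in $a$. Suppose that for every $x$ and every $Q\in C^2$, each critical point of $a\mapsto H(a,Q)(x)$ is a global minimizer. Then $b(x,\cdot)$ takes its values in a line.*

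*Proof.* Otherwise $\partial_ab(x,a_1)$ and $\partial_ab(x,a_2)$ are linearly independent for some $a_1<a_2$. We can then choose a linear function $Q$ with $\partial_aH(a_1,Q)(x)=1$ and $\partial_aH(a_2,Q)(x)=-1$. The maximum of $H$ over $[a_1,a_2]$ is attained at a critical point that is not a minimizer. ∎

Write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, and extend functions in $L^2(\Omega)$ by zero.

**Assumption 3.3 (Elliptic kernel).** There is $m\ge2$ with the following property. For each ball $O\Subset\Omega$ there is a real symbol $p\in S^{-m}_{1,0}(\mathbb R^d\times\mathbb R^d)$ with $p\ge C^{-1}\langle\xi\rangle^{-m}$ such that $\mathcal B-\operatorname{Op}(p):L^2(\Omega)\to H^{m+1}(O)$ is bounded.

The next assumption is needed only to control the neural actor.

**Assumption 3.4 (Global kernel bounds).** We have $m>2+d/2$, and $\mathcal A$ is injective. The maps $\mathcal B:L^2(\Omega)\to H^m(\Omega)$ and $\mathcal A^{-1/2}:H^{m/2}(\Omega)\to L^2(\mu)$ are bounded.

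**Proposition 3.5 (Admissible networks).** *The following networks satisfy Assumption 3.3, and also Assumption 3.4 when $m>2+d/2$.*

1. *$\sigma=\cos$, with $\mathsf b$ uniform on $[0,2\pi]$ and $\mathsf w$ independent of $\mathsf b$, with density proportional to $\langle\mathsf w\rangle^{-m}$, where $m>d+3$.*
2. *$\sigma(z)=z_+^n$ for an integer $n\ge1$, with $(\mathsf w,\mathsf b)$ standard Gaussian. Here $m=d+2n-1$.*

*Proof.* See Section 5. ∎

The first family satisfies the network assumptions of [1]. The second contains ReLU. The wide limit in [1] is proved for bounded activations and bounded coefficients; outside that class we take (1.2) as the model of training.

### 3.2 Repulsion from spurious solutions

A *critic trajectory* is a continuous path $t\mapsto(Q_t,r_t)\in C^2(\overline\Omega)\times C(\overline\Omega)$, $t\ge0$, with
$$Q_t=\bar g+\int_0^t\omega_s\,\mathcal Br_s\,ds .$$
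Solutions of (1.2) in $C([0,\infty);C^2\times C^0)$ are critic trajectories with $r_t=\mathcal L^{U_t}Q_t$. The *exact actor* corresponds to $r_t=F(Q_t)$. In both cases $\|r_t\|_{L^2}^2$ is comparable to the critic loss.

We measure the error of the actor on a set $O$ by
$$D_t=r_t-F(Q_t),\qquad \Gamma_t(O)=\int_O\Big(|D_t|\,(1+|XQ_t|)+(D_t\,X^2Q_t)^-\Big)dx .$$
For (1.2), $D_t\ge0$ is the amount by which the actor fails to minimize the Hamiltonian. For the exact actor, $\Gamma_t=0$.

**Theorem 3.6 (Repulsion).** *Let Assumptions 3.1 and 3.3 hold, and let $\tilde Q$ be a spurious solution. There are a ball $O\Subset\Omega$ and constants $\delta,C>0$, independent of the learning rates, such that every critic trajectory satisfies*
$$\int_{t_0}^{t_1}\omega_t\Big(\|\nabla Q_t-\nabla\tilde Q\|_{L^3(O)}^3+\|r_t\|_{L^2(\Omega)}^2+\Gamma_t(O)\Big)dt\ \ge\ \delta\int_{t_0}^{t_1}\omega_t\,dt-C\big(1+\|Q_{t_0}\|^2_{H^{1+m/2}(O)}\big) \tag{3.3}$$
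*for all $0\le t_0\le t_1$.*

*One may take for $O$ any sufficiently small ball centered at a point where a viscosity inequality fails. Of Assumption 3.1, only the form (3.2) near $\overline O$ is used, with $h$ convex in $u$ and satisfying (3.1).*

*Proof.* See Section 5. ∎

Call $\tau_t=\int_0^t\omega_s\,ds$ the *critic time*. Suppose a trajectory enters, at time $t_0$, the region where the sum in parentheses is at most $\delta/2$. By (3.3), it must leave that region within critic time $2C\delta^{-1}(1+\|Q_{t_0}\|^2_{H^{1+m/2}(O)})$.

### 3.3 Verification for nonsmooth limits

**Theorem 3.7 (Viscosity verification).** *Let Assumptions 3.1 and 3.3 hold, and let $\tau_t\to\infty$. Consider a critic trajectory of one of the following two kinds.*

*(a) The actor is exact.*

*(b) The pair $(Q_t,U_t)$ solves (1.2) with $A=\mathbb R$, $\beta=a$ and $c=c_0(x)+a^2/2$. Assumption 3.4 holds, $\omega>0$, and*
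$$C^{-1}(1+\tau_t)^{\lambda}\le\frac{\alpha_t}{\omega_t}\le C(1+\tau_t)^{\lambda'}\qquad\text{for some }\ \lambda'\ge\lambda>\frac{m+d+2}{2(m-1)} . \tag{3.4}$$

*Suppose that $\|r_t\|_{L^2}\to0$ and $Q_t\to\tilde Q$ in $W^{1,3}(\Omega)$, where $\tilde Q$ and all $Z_j\tilde Q$ are locally Lipschitz. Then $\tilde Q$ is a viscosity solution. In case (b), $U_t$ converges in $L^2$ to the minimizing feedback $-X\tilde Q$.*

*Proof.* See Section 5. ∎

**Remark 3.8.** If $\tilde Q$ is continuous on $\overline\Omega$, it inherits the boundary values $g$ from the critics. It therefore equals $V$ whenever $V$ is the unique viscosity solution in $C(\overline\Omega)$ with these values.

The rates in [1, Section 4.2] are $\alpha_t=0.0025(10+t)^{-0.6}$ and $\omega_t=0.0025(10+t)^{-0.8}$. They give $\alpha_t/\omega_t=10^{0.2}+80\tau_t$, so (3.4) holds whenever $m>d+4$.

The hypothesis on the loss is automatic if $\Phi=0$, $\mathcal B$ is injective, $Q_t$ converges in $W^{1,4}$, and in case (b) $U_t$ converges in $L^4$. Indeed, $r_t$ then has a limit $r_\infty$ in $L^2$, and $\mathcal Br_\infty=\lim Q_t/\tau_t=0$.

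### 3.4 Several control directions

Theorem 3.6 puts no sign condition on $D_t$, so additional control directions can be treated as an error term. This excludes forbidden kinks that form with an asymptotically one-dimensional profile.

**Corollary 3.9.** *Let Assumption 3.3 hold, let $\Phi=0$, and let $A$ be arbitrary. Let $b,c$ be bounded and Lipschitz in $x$, uniformly in $a$. Let $\tilde Q$ be an almost-everywhere solution that violates a viscosity inequality at $x_0$. Suppose that near $x_0$ we have $\tilde Q=\max(Q^+,Q^-)$, with $Q^\pm$ smooth, $Q^+(x_0)=Q^-(x_0)$ and $\nu:=\nabla(Q^+-Q^-)\ne0$. Let $\Pi$ be the orthogonal projection onto $\nu^\perp$.*

*Then no exact-actor trajectory with $\tau_t\to\infty$ and $\|r_t\|_{L^2}\to0$ satisfies, on a neighborhood $N$ of $x_0$,*
$$\|\nabla(Q_t-\tilde Q)\|_{L^3(N)}+\int_N|\Pi\nabla(Q_t-\tilde Q)|\,|D^2Q_t|\,dx\to0 .$$

*Proof.* Set $X=|\nu|^{-2}\nu\cdot\nabla$ and
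$$h(x,u)=\sup_a\big\{-b(x,a)\cdot(u\nu+\Pi\nabla Q^-)-c(x,a)\big\},\qquad F_1(Q)=-h(x,XQ)-\gamma Q .$$
Near $x_0$, $F_1$ has the form (3.2) and $h$ satisfies (3.1). Also $|F(Q)-F_1(Q)|\le C|\Pi\nabla(Q-Q^-)|$, and $\Pi\nabla\tilde Q=\Pi\nabla Q^-$ a.e. Hence $F_1(\tilde Q)=0$ a.e.

A test function $\varphi$ that touches $\tilde Q$ at $x_0$ touches $Q^-$ within the hypersurface $\{Q^+=Q^-\}$. So $\Pi\nabla(\varphi-Q^-)(x_0)=0$, and $F_1(\varphi)(x_0)=F(\varphi)(x_0)$. Thus $\tilde Q$ is spurious for $F_1$.

Apply Theorem 3.6 to $F_1$ with $O\subset N$. Here $D_t=F(Q_t)-F_1(Q_t)$, so
$$\Gamma_t(O)\le C\int_O|\Pi\nabla(Q_t-\tilde Q)|\,\big(1+|\nabla Q_t|+|D^2Q_t|\big)\,dx\to0 .$$
This contradicts (3.3). ∎

## 4 An Exactly Solvable Control Problem

Take $\Omega=(-1,1)$, $A=\mathbb R$, $b=a$, $c=(1+a^2)/2$ and $\Phi=\gamma=g=0$. Then $F(Q)=\frac12(1-Q_x^2)$ and $V=1-|x|$. We use the exact actor and $\omega=1$.

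For $\mathcal B$ we take a model kernel, the Dirichlet Green operator $\mathcal G$ of $-\partial_x^2$. It satisfies Assumption 3.3 with $m=2$ and $p=\langle\xi\rangle^{-2}$, because $(\mathcal Gf-\operatorname{Op}(p)f)''=-\operatorname{Op}(p)f$. This is the same order as the one-dimensional ReLU kernel.

### 4.1 Problem A (biased gradient)

**Proposition 4.1.** *The flow $\partial_tQ=\mathcal GF(Q)$ with $Q_0=0$ converges to $V$ in $W^{1,q}$ for every $q<\infty$, and its loss tends to zero.*

*Proof.* The equation $sP'(s)=\frac12\int_0^s(1-P^2)$ with $P(0)=0$ has a local $C^1$ solution by contraction. The function $y(z)=P(z^2/4)$ solves
$$y''+\frac{y'}z=\frac{1-y^2}2,\qquad y(0)=y'(0)=0 .$$
The energy $\mathcal E=\frac12y'^2+\frac16y^3-\frac12y$ starts at $0$ and satisfies $\mathcal E'=-y'^2/z$. Hence $0\le y\le\sqrt3$, $y'$ is bounded, the solution is global, and $\int_0^\infty y'^2/z\,dz<\infty$.

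Choose $z_i\to\infty$ with $\int_{z_i}^{z_i+1}y'^2\to0$. A subsequence of $y(z_i+\cdot)$ converges in $C^2[0,1]$ to a nonnegative constant solution of $y''=\frac12(1-y^2)$, which must be $1$. So $\mathcal E$ decreases to $-\frac13$. This is the minimum of $\frac16y^3-\frac12y$ on $[0,\sqrt3]$, attained only at $1$. Therefore $P(s)\to1$.

Put $Q_t(x)=\int_{|x|}^1P(st)\,ds$. Then $Q_t(\pm1)=0$ and
$$-\partial_x^2Q_t=tP'(|x|t)=\int_0^tF(Q_s)\,ds .$$
Thus $Q_t$ solves the flow, and it is the only solution because the vector field is locally Lipschitz on $C^2(\overline\Omega)$. Finally, $\partial_xQ_t=-\operatorname{sgn}(x)P(|x|t)$ converges boundedly to $-\operatorname{sgn}x$. ∎

### 4.2 Problem B (true gradient)

With the same kernel, gradient descent on the loss $\int F(Q)^2dx$ is
$$\partial_tQ=-\mathcal G\,\partial_x\big(Q_x(1-Q_x^2)\big).$$
For even initial data, $u=Q_x$ is odd and the flow reduces to $\partial_tu=u(1-u^2)$ at each point. Hence $u$ converges boundedly to the sign of its initial value.

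Starting from $\bar g=\varepsilon(x^2-1)$, for any $\varepsilon>0$, the loss tends to zero and $Q_t$ converges in every $W^{1,q}$, $q<\infty$, to the spurious solution $|x|-1$. Thus Theorem 3.7 fails for the true gradient. By that theorem, the biased gradient cannot converge in this way to $|x|-1$ from any smooth initial critic.

## 5 Proofs of Results

Constants $C$ may change between lines. Unless stated otherwise, integrals and adjoints are taken with respect to Lebesgue measure, so $X^*f=-Xf-f\operatorname{div}X$.

We use three standard facts about the classes $S^s_{1,0}$ [17, Chapter 7]:

- An operator of order $s$ maps $H^{l+s}(\mathbb R^d)$ boundedly to $H^l(\mathbb R^d)$.
- Composition multiplies symbols, up to an error one order lower.
- Taking the adjoint conjugates the symbol, up to an error one order lower.

Fix a ball $O\Subset\Omega$ and a function $\varphi$ smooth near $\overline O$. For a function $Q$, write
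$$w=Q-\varphi,\qquad v=Xw,\qquad\theta=F(\varphi).$$
Also put
$$k(x,s)=h(x,X\varphi+s)-h(x,X\varphi),\qquad K(x,s)=\int_0^sk(x,s')\,ds',\qquad q(x,s)=sk(x,s)-K(x,s).$$
Then
$$F(Q)=\theta+Yw+\tfrac12\sum_jZ_j^2w-k(x,v)-\gamma w. \tag{5.1}$$
The function $\theta$ is Lipschitz, and $k$ is convex in $s$ with $k(x,0)=0$. By (3.1) and convexity, $|\partial_sk|\le C(1+|s|)$, and $k(\cdot,s)$ has Lipschitz constant at most $C(1+s^2)$.

We prove five lemmas before turning to the theorems.

**Lemma 5.1 (Energy identity).** *Let $\chi\in C_c^\infty(O)$, $T=\operatorname{Op}(p^{-1/2})$ and $E(Q)=\frac12\|T(\chi v)\|_{L^2(\mathbb R^d)}^2$. There is a bounded operator $R:L^2(\Omega)\to L^2(\mathbb R^d)$ such that along every critic trajectory,*
$$\frac d{dt}E(Q_t)=\omega_t\Big(\int r_t\,X^*(\chi^2v_t)+\operatorname{Re}\langle\chi v_t,Rr_t\rangle\Big).$$

*Proof.* The operator $T$ has order $m/2$. The composition $T^*T\,\chi X\operatorname{Op}(p)$ has order one and the same principal symbol as $\chi X$, so the two differ by an operator bounded on $L^2$.

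Next, $\chi X(\mathcal B-\operatorname{Op}(p))$ maps $L^2(\Omega)$ to $H^m(\mathbb R^d)$, and $T^*T$ maps $H^m$ to $L^2$. Therefore
$$T^*T\,\chi X\mathcal B=\chi X+R$$
with $R$ bounded.

The path $t\mapsto\chi v_t$ is $C^1$ with values in $H^{m-1}\subset H^{m/2}\subset H^1$, and its derivative is $\omega_t\chi X\mathcal Br_t$. Hence
$$\frac d{dt}E(Q_t)=\omega_t\operatorname{Re}\langle\chi v_t,\chi Xr_t+Rr_t\rangle,$$
where the pairing is between $H^1$ and $H^{-1}$. ∎

**Lemma 5.2 (Entropy bound).** *There is $C_0$ such that for all $Q\in C^2(\overline O)$ and all nonnegative $\psi\in C_c^\infty(O)$, we have $\int F(Q)X^*(\psi v)\le J_\psi(Q)$, where*
$$J_\psi(Q)=\int\Big(q(x,v)X\psi-\tfrac12v^2Y\psi-\tfrac14v^2\sum_jZ_j^*Z_j\psi\Big)+C_0\int\Big(\psi+\sum_j|Z_j\psi|\Big)\big(1+|\nabla w|^3\big).$$

The point of the lemma is that $J_\psi$ contains no second derivatives of $Q$.

*Proof.* By approximation in $C^2$, we may assume $Q$ is smooth. We treat the terms of (5.1) separately.

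The terms $\theta-\gamma w$ contribute $\int\psi v(X\theta-\gamma v)\le C\int\psi|v|$.

The term $Yw$ contributes
$$\int\psi v\,(Yv+[X,Y]w)\le-\tfrac12\int v^2Y\psi+C\int\psi|\nabla w|^2 .$$

The term $-k$ contributes $\int k\,(vX\psi+\psi Xv+\psi v\operatorname{div}X)$. Almost everywhere,
$$\big|X[K(x,v(x))]-k(x,v)Xv\big|\le C(1+|v|^3).$$
After integration by parts, this contribution is therefore at most $\int qX\psi+C\int\psi(1+|v|^3)$.

Finally, fix $Z=Z_j$ and let $N=[X,Z]$. Then $XZ^2w=Z(Zv+2Nw)+[N,Z]w$, so
$$\int\psi v\,XZ^2w=-\int\psi\,(Zv+2Nw)(Zv+v\operatorname{div}Z)-\int v\,(Zv+2Nw)\,Z\psi+\int\psi v\,[N,Z]w .$$
Since $-(s+s_1)(s+s_2)\le\frac14(s_1-s_2)^2$, the first term is at most $C\int\psi|\nabla w|^2$. So is the third. The second is at most
$$-\tfrac12\int v^2Z^*Z\psi+C\int|Z\psi|\,|\nabla w|^2 .$$
Multiplying by $\frac12$, summing over $j$ and adding the other contributions proves the lemma. ∎

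**Lemma 5.3 (Subsolution property).** *An almost-everywhere solution $\tilde Q$ satisfies the first inequality in Definition 1.1.*

*Proof.* Suppose $w=\tilde Q-\varphi$ has a strict local maximum $0$ at $x_0$ and $\theta(x_0)<0$. Let $\ell$ be a subgradient of $k(x_0,\cdot)$ at $0$. Since $v$ is locally bounded, $k(x,v)\ge\ell v-C|x-x_0|$. By (5.1), there is $\theta_0>0$ such that
$$(Y-\ell X)w+\tfrac12\sum_jZ_j^2w\ge\theta_0\quad\text{a.e. in a small ball around }x_0 .$$

Let $f(s)=(\varepsilon+s)_+^4$. For small $\varepsilon>0$, $f(w)$ has compact support in this ball. Multiply the inequality by $f'(w)$, use $f'(w)Z_j^2w\le Z_j^2[f(w)]$, and integrate by parts. This gives
$$\theta_0\int f'(w)\le C\int f(w)\le C\varepsilon\int f'(w),$$
which is impossible for small $\varepsilon$. ∎

**Lemma 5.4 (Violation of the entropy inequality).** *Let $\tilde Q$ be an almost-everywhere solution and $w=\tilde Q-\varphi$. Suppose that $w(x_0)=0$ for some $x_0\in O$, that $w>0$ on $\overline O\setminus\{x_0\}$, and that $\theta\ge\theta_0>0$ on $O$. Then $J_{\chi^2}(\tilde Q)<0$ for some $\chi\in C_c^\infty(O)$.*

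*Proof.* **Step 1: regularity.** The function $Z_jw$ is Lipschitz, and it vanishes at $x_0$. To see the latter, note that mollifications $w^{(i)}$ of $w$ have local minima converging to $x_0$, and that $Z_jw^{(i)}\to Z_jw$ locally uniformly.

The distribution $Z_jv=XZ_jw-[X,Z_j]w$ is a bounded function. By Friedrichs' commutator lemma, $Z_j(v^2)=2vZ_jv$ is bounded as well. Since $\nabla w$ is bounded, it follows that
$$J_\psi(\tilde Q)\le\tilde J(\psi):=\int\Big(q(x,v)X\psi-\tfrac12v^2Y\psi\Big)+C\int\Big(\psi+\sum_j|Z_j\psi|\Big),$$
with $C$ independent of $\psi$.

The functional $\tilde J$ is continuous on $W^{1,1}(O)$. It therefore suffices to prove $\tilde J(\psi)<0$ for $\psi=(\varepsilon-w)_+^4$ and some small $\varepsilon>0$. We can then take for $\chi$ a mollification of $(\varepsilon-w)_+^2$.

**Step 2: small terms.** Put $\rho=4(\varepsilon-w)_+^3$ on $O$ and $M=\int\rho>0$, so that $\nabla\psi=-\rho\nabla w$. As $\varepsilon\to0$, the support of $\rho$ shrinks to $x_0$. Hence
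$$\int\psi+\int\rho w+\sum_j\int\rho\,|Z_jw|=o(M). \tag{5.2}$$
For $\zeta=1$ or $\zeta=v^2$, integration by parts gives
$$\int\rho\,\zeta\,Z_j^2w=12\int\zeta\,(\varepsilon-w)_+^2(Z_jw)^2-\int\rho\,(Z_jw)\,(Z_j\zeta+\zeta\operatorname{div}Z_j)\ \ge\ -o(M). \tag{5.3}$$

**Step 3: a lower bound on $v$.** Multiply the equation $F(\tilde Q)=0$, in the form (5.1), by $\rho$ and integrate. We have $\int\rho Yw=\int\psi\operatorname{div}Y=o(M)$. Using (5.2), and (5.3) with $\zeta=1$, we get
$$\theta_0M\le\int\rho\,k(x,v)+o(M)\le C\int\rho|v|+o(M).$$
By the Cauchy–Schwarz inequality, there is $c_1>0$ such that
$$\int\rho v^2\ge c_1M\quad\text{for all small }\varepsilon. \tag{5.4}$$

**Step 4: the sign.** Convexity and $k(x,0)=0$ give $k(x,sv)\le sk(x,v)$ for $s\in[0,1]$. Therefore
$$vq-\tfrac12v^2k=v^2\Big(\tfrac12k(x,v)-\int_0^1k(x,sv)\,ds\Big)\ge0. \tag{5.5}$$
Using the equation to eliminate $Yw$, we find
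$$\int\Big(qX\psi-\tfrac12v^2Y\psi\Big)=-\int\rho\Big[\big(vq-\tfrac12v^2k\big)+\tfrac12\theta v^2+\tfrac14v^2\sum_jZ_j^2w-\tfrac12\gamma wv^2\Big].$$
Now (5.2)–(5.5) give $\tilde J(\psi)\le-\frac12\theta_0c_1M+o(M)$, which is negative for small $\varepsilon$. ∎

**Lemma 5.5 (Accuracy of the neural actor).** *In case (b) of Theorem 3.7, suppose only that $\|Q_t\|_{H^1(\Omega)}$ and $\|r_t\|_{L^2}$ are bounded. Then $\|U_t+XQ_t\|_{L^2}\to0$ and $\Gamma_t(\Omega)\to0$.*

*Proof.* Use $\tau$ as the time variable, put $\kappa=\alpha/\omega$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. Set $y=XQ$ and $z=U+y$. Then $D=z^2/2$ and
$$U'=-\kappa\mathcal A(U+y),\qquad z'=-\kappa\mathcal Az+y' .$$

By Assumption 3.4, $\|Q'\|_{H^m}\le C$. Interpolating with the $H^1$ bound gives
$$\|Q_\tau\|_{H^s(\Omega)}\le C(1+\tau)^{(s-1)/(m-1)},\qquad1\le s\le m. \tag{5.6}$$
Since $1+m/2\le m$, the path $\hat y=\mathcal A^{-1/2}y$ is $C^1$ in $L^2(\mu)$, with
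$$\|\hat y'_\tau\|\le C,\qquad\|\hat y_\tau\|\le C(1+\tau)^{m/(2(m-1))} .$$

Put $S(s,\tau)=\int_s^\tau\kappa$. By (3.4), $S(s,\tau)\ge C^{-1}(\tau-s)(1+\tau)^\lambda$. The operator $\mathcal A$ is bounded, self-adjoint and nonnegative, so $\|\mathcal Ae^{-S\mathcal A}\|\le C/(1+S)$. Duhamel's formula and $U_0=0$ give
$$\mathcal A^{1/2}z_\tau=\mathcal Ae^{-S(0,\tau)\mathcal A}\hat y_0+\int_0^\tau\mathcal Ae^{-S(s,\tau)\mathcal A}\hat y'_s\,ds,\qquad \mathcal A^{-1/2}U_\tau=-\int_0^\tau\kappa_s\,\mathcal Ae^{-S(s,\tau)\mathcal A}\hat y_s\,ds .$$
Note that $\int_0^\tau\kappa_s(1+S(s,\tau))^{-1}ds=\log(1+S(0,\tau))$, which is at most $C\log\tau$ for $\tau\ge2$ by the upper bound in (3.4). For such $\tau$ we obtain
$$\|\mathcal A^{1/2}z_\tau\|\le C\tau^{-\lambda}\log\tau,\qquad\|\mathcal A^{-1/2}z_\tau\|\le C\tau^{m/(2(m-1))}\log\tau .$$
The product of these two quantities bounds $\|z_\tau\|^2$, which therefore tends to zero.

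Finally, $\Gamma_\tau(\Omega)\le C\|z_\tau\|^2(1+\|Q_\tau\|_{C^2})$. For $s\in(2+d/2,m]$, Sobolev embedding and (5.6) give
$$\Gamma_\tau(\Omega)\le C\,\tau^{-\lambda+\frac{m+2(s-1)}{2(m-1)}}\log^2\tau .$$
By (3.4), the exponent is negative when $s$ is close to $2+d/2$. ∎

**Proof of Theorem 3.6.** By Lemma 5.3, it is the second inequality in Definition 1.1 that fails, say for $\varphi$ at $x_0$. On any small enough ball $O$ centered at $x_0$, Lemma 5.4 provides $\psi=\chi^2$ with $J_\psi(\tilde Q)=-2\delta_1<0$. Fix this $\chi$, and let $e_t=\|\nabla Q_t-\nabla\tilde Q\|_{L^3(O)}$.

Substitute $r_t=F(Q_t)+D_t$ in the first term of Lemma 5.1. Since $|\partial_sq|\le C(1+s^2)$, Lemma 5.2 and Hölder's inequality give
$$\int F(Q_t)X^*(\psi v_t)\le J_\psi(Q_t)\le-2\delta_1+C(e_t+e_t^3).$$
The actor error contributes
$$\int D_tX^*(\psi v_t)=-\int\psi D_tX^2Q_t+\int D_t\big(\psi X^2\varphi+v_tX^*\psi\big)\le C\,\Gamma_t(O).$$
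The remainder satisfies $|\langle\chi v_t,Rr_t\rangle|\le C(1+e_t)\|r_t\|_{L^2}$. By Young's inequality,
$$\frac d{dt}E(Q_t)\le\omega_t\Big(-\delta_1+C_1\big(e_t^3+\|r_t\|_{L^2}^2+\Gamma_t(O)\big)\Big).$$
Integrate over $[t_0,t_1]$. Since $E(Q_{t_1})\ge0$ and $E(Q_{t_0})\le C(1+\|Q_{t_0}\|^2_{H^{1+m/2}(O)})$, we obtain (3.3) with $\delta=\delta_1/C_1$. ∎

**Proof of Theorem 3.7.** In case (a), $\Gamma_t(\Omega)=0$. In case (b), Lemma 5.5 gives $\Gamma_t(\Omega)\to0$ and the convergence of $U_t$. In both cases $F(Q_t)=r_t-D_t\to0$ in $L^1$.

The convergence of $Q_t$ in $W^{1,3}$ implies that $h(x,XQ_t)\to h(x,X\tilde Q)$ in $L^1$. Hence $F(Q_t)\to F(\tilde Q)$ in distributions, and $\tilde Q$ is an almost-everywhere solution.

Suppose it were spurious, and apply (3.3) with $t_0=0$. The left side is $o(\tau_{t_1})$ as $t_1\to\infty$, while the right side is $\delta\tau_{t_1}-C$. This is a contradiction. ∎

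**Proof of Proposition 3.5.** We check two properties in each case.

- (i) $\Theta$ is locally the kernel of a classical pseudodifferential operator of order $-m$ with positive principal symbol.
- (ii) $\iint\Theta(x,y)f(x)f(y)\,dx\,dy\ge C^{-1}\|f\|^2_{H^{-m/2}(\mathbb R^d)}$ for $f\in L^2(\Omega)$.

These suffice. Extend $\eta$ and the density of $\mu$ to smooth compactly supported functions. By (i), $\mathcal B$ is the restriction to $\Omega$ of an operator of order $-m$ whose principal symbol is positive over $\Omega$. This gives the bound $\mathcal B:L^2\to H^m$. It also gives Assumption 3.3, with $p$ chosen to agree with that symbol for $x$ near $\overline O$ and $|\xi|\ge1$.

By (ii), $\mathcal A$ is injective. With Sobolev extension, (ii) also gives
$$|\langle y,f\rangle_{L^2(\mu)}|\le C\|y\|_{H^{m/2}(\Omega)}\|\mathcal A^{1/2}f\|_{L^2(\mu)} .$$
The Riesz representation theorem then yields the bound on $\mathcal A^{-1/2}$.

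*Case 1.* Averaging over $\mathsf b$ gives
$$\Theta(x,y)=\tfrac12\big(1+\mathsf s^2+\mathsf s^2x\cdot y\big)\,\mathbb E\cos\big(\mathsf w\cdot(x-y)\big).$$
The last factor is the kernel of a Fourier multiplier proportional to $\langle\xi\rangle^{-m}$, which proves (i). Discarding the positive semidefinite term containing $x\cdot y$ proves (ii).

*Case 2.* Let $\Theta_j(x,y)=\mathbb E[(\mathsf w\cdot x+\mathsf b)_+^j(\mathsf w\cdot y+\mathsf b)_+^j]$, where $z_+^0=\mathbf 1_{z>0}$. These are the arc-cosine kernels of [18], and
$$\Theta=\Theta_n+\mathsf s^2n^2(1+x\cdot y)\,\Theta_{n-1}.$$
Let $\vartheta\in[0,\pi)$ be the angle between $(x,1)$ and $(y,1)$. In polar coordinates, $\Theta_j$ is a positive multiple of $\langle x\rangle^j\langle y\rangle^j$ times
$$\int_{\vartheta-\pi/2}^{\pi/2}\cos^js\,\cos^j(s-\vartheta)\,ds=\int_{-\pi/2}^{\pi/2}\cos^js\,\cos^j(s-\vartheta)\,ds+(-1)^{j+1}\int_0^\vartheta\sin^js\,\sin^j(\vartheta-s)\,ds .$$
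The first integral on the right is a polynomial in $\cos\vartheta$. The second is $\vartheta^{2j+1}$ times an entire function of $\vartheta^2$ that is positive at $0$. Moreover, $\vartheta^2$ is smooth in $(x,y)$, positive off the diagonal, and equal to a positive definite quadratic form in $x-y$ up to cubic terms. Hence
$$\Theta=\text{smooth}+(-1)^n\vartheta^{2n-1}\zeta(x,y),\qquad\zeta\text{ smooth},\quad\zeta(x,x)>0 .$$

Taylor expansion writes the singular part as an asymptotic series of terms that are homogeneous in $x-y$ and smooth for $x\ne y$, of degrees $2n-1,2n,\dots$. Such a kernel defines a classical pseudodifferential operator of order $-(d+2n-1)$, whose principal symbol is the Fourier transform of the leading term [19, Section 7.1]. Away from the origin, the Fourier transform of $(-1)^n|x|^{2n-1}$ is a positive multiple of $|\xi|^{-(d+2n-1)}$. This proves (i).

For (ii), discard the positive semidefinite kernels $\Theta_n$ and $(x\cdot y)\Theta_{n-1}$. For $e\in\mathbb S^{d-1}$, put $G_e(s)=\int f(x)(e\cdot x-s)_+^{n-1}dx$. Let $I$ be a bounded open interval containing $e\cdot x$ for all $e$ and all $x\in\overline\Omega$. Since the Gaussian density is positive,
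$$\iint\Theta_{n-1}(x,y)f(x)f(y)\,dx\,dy\ge C^{-1}\int_{\mathbb S^{d-1}}\|G_e\|_{L^2(I)}^2\,de .$$
The $n$-th derivative of $G_e$ is a nonzero constant times the Radon transform $\mathcal Rf(e,\cdot)$, which is supported in a fixed compact subset of $I$. Thus $\|\mathcal Rf(e,\cdot)\|_{H^{-n}(\mathbb R)}\le C\|G_e\|_{L^2(I)}$. By the Fourier slice theorem, the right side above is at least
$$C^{-1}\int|\hat f(\xi)|^2\langle\xi\rangle^{-2n}|\xi|^{1-d}\,d\xi\ \ge\ C^{-1}\|f\|_{H^{-m/2}}^2 .\qquad∎$$

## References

[1] S. N. Cohen, J. Hebner, D. Jiang and J. Sirignano. Neural actor-critic methods for Hamilton–Jacobi–Bellman PDEs: asymptotic analysis and numerical studies. arXiv:2507.06428.

[2] S. N. Cohen, D. Jiang and J. Sirignano. Neural Q-learning for solving PDEs. *J. Mach. Learn. Res.* 24, 2023.

[3] M. G. Crandall, H. Ishii and P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. *Bull. Amer. Math. Soc.* 27, 1992.

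[4] R. Munos. A study of reinforcement learning in the continuous case by the means of viscosity solutions. *Machine Learning* 40, 2000.

[5] C. Esteve-Yagüe, R. Tsai and S. Osher. When does least-squares residual minimization solve a differential equation? arXiv:2609.35716.

[6] R. Jimenez et al. Low residuals, wrong value: learning the viscosity solution of Hamilton–Jacobi–Isaacs equations with PINNs. arXiv:2610.27193.

[7] A. Shilova, T. Delliaux, P. Preux and B. Raffin. Learning HJB viscosity solutions with PINNs for continuous-time reinforcement learning. 2024.

[8] C. Esteve-Yagüe, R. Tsai and A. Massucco. Finite-difference least square methods for solving Hamilton–Jacobi equations using neural networks. arXiv:2406.10758.

[9] O. Bokanowski, C. Esteve-Yagüe and R. Tsai. Solving Hamilton–Jacobi equations by residual minimization of monotone finite-difference discretizations. arXiv:2601.21764.

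[10] M. Kim, Y. Kim, N. Cho and Y. Kim. Monotone neural policy iteration for high-dimensional first-order Hamilton–Jacobi–Bellman equations. arXiv:2605.07116.

[11] A. E. Golpashin, G. Puthumanaillam, M. Ornik and B. A. Conway. Viscosity-informed generative actor-critic for high-dimensional stochastic optimal control. arXiv:2605.15668.

[12] E. Yu. Panov. Uniqueness of the solution of the Cauchy problem for a first order quasilinear equation with one admissible strictly convex entropy. *Math. Notes* 55, 1994.

[13] C. De Lellis, F. Otto and M. Westdickenberg. Minimal entropy conditions for Burgers equation. *Quart. Appl. Math.* 62, 2004.

[14] G. Cao and G.-Q. G. Chen. Minimal entropy conditions for scalar conservation laws with general convex fluxes. arXiv:2212.11430.

[15] G. A. El, M. A. Hoefer and M. Shearer. Expansion shock waves in regularised shallow water theory. arXiv:1601.01071.

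[16] T. Congy, G. A. El, M. A. Hoefer and M. Shearer. Dispersive Riemann problem for the Benjamin–Bona–Mahony equation. arXiv:2012.14579.

[17] M. E. Taylor. *Partial Differential Equations II*. Springer, second edition, 2011.

[18] Y. Cho and L. K. Saul. Kernel methods for deep learning. *Advances in Neural Information Processing Systems* 22, 2009.

[19] G. C. Hsiao and W. L. Wendland. *Boundary Integral Equations*. Springer, 2008.
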